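# Random Effects Selection With Exact Invariance to Sparse Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When random effects are selected by restricted maximum likelihood (REML), the distribution of the decision does not depend on the fixed effects. We ask what can be gained by requiring this invariance only for fixed effects with at most $s$ nonzero entries. The model is Gaussian, with $n$ clusters whose random effects designs are well conditioned and of comparable size. For $s\ge2$, an invariant rule needs a standardized variance of order at least $f^{-1/2}$, where $f$ counts the degrees of freedom that the fixed effects leave to the random effect. In a paired design where REML detects nothing, we construct an invariant rule that attains this bound, here $n^{-1/2}$, for large $n$ and $s\le n/250$.

We then require invariance only when the variance is zero. In hierarchical models with $r$ cluster-level predictors, possibly $r>n$, the threshold becomes $(f+n/K)^{-1/2}$ up to constants. Here $K\ge s$ is the least integer with $K\log(en/K)\ge s\log(er/s)$. This holds for almost every predictor matrix, provided that $n/K$ is large and there are at least $6n$ pure-error degrees of freedom. Both rules are randomized, and both are existence results rather than practical algorithms.

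**Keywords:** Error contrasts; Lower bound; Mixed-effects models; REML; Similar tests

## 1. INTRODUCTION

Clustered studies often record many more predictors than are relevant. The analyst must then decide which effects vary between clusters before knowing which fixed effects belong in the model. Lin, Pang, and Jiang (2013) separated the two decisions. They selected the random effects by penalized REML and then the fixed effects by penalized likelihood. REML uses only the error contrasts (Patterson and Thompson 1971), so the fixed effects have no influence on the first stage. This invariance was one of their reasons for preferring REML.

However, the error contrasts discard a degree of freedom for every linearly independent candidate predictor, although the second stage presumes that few candidates are active. The school data of Lin, Pang, and Jiang have 160 schools and two school-level predictors. With 160 linearly independent school-level predictors, the restricted likelihood of their model would not involve the random effects at all. If the fixed effects are unrestricted, this loss is unavoidable. By the averaging argument of Hunt and Stein, any rule whose behavior is free of them can be matched by a function of the error contrasts (Lehmann and Romano 2005, chap. 8). Sparse vectors do not form a group, so that argument does not apply to them.

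Existing methods provide either exactness or high dimension. Wald's variance component test (Seely and El-Bassiouni 1983) and the restricted likelihood ratio test (Crainiceanu and Ruppert 2004) are exact, but they use error contrasts. With many fixed effects, Fan and Li (2012) studied selection, Li, Cai, and Li (2022) obtained rates for estimating variance components, and Chen et al. (2015) and Law and Ritov (2023) gave asymptotic tests. These methods are not exactly invariant. The permutation test of Chu and Bai (2025) needs exchangeable cluster labels, which fixed cluster-level predictors rule out.

In a different literature, Wijsman (1958) and Linnik (1968) built similar tests from polynomials that vanish on the null parameter set. Existence alone does not give power, as Andrews (2012) showed for moment inequalities.

In this article we bound what exact invariance allows under sparsity, and we attain the bounds in two designs. All results assume normality and well-conditioned clusters of comparable size. There are three findings.

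First, invariance over fixed effects with only two nonzero entries already limits a rule to the $f$ degrees of freedom of Wald's test. In hierarchical models with enough pure error, REML attains this limit, so sparsity cannot improve its rate.

Second, REML does not always attain the limit. In a paired design with subject-specific shifts, the error contrasts cannot detect a random intercept of any size. We construct an exactly invariant rule that detects it at the parametric rate, even when a small fixed fraction of the subjects are shifted arbitrarily.

Third, suppose that only the probability of a false inclusion must be free of the fixed effects. In almost every hierarchical design with enough pure error and $n/K$ large, sparsity is then worth an additional $n/K$ degrees of freedom, up to constants. The upper bound applies the idea of error contrasts to tensor products of the data. It holds for every fixed effects matrix that leaves enough pure error.

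Section 2 defines the problem, and Section 3 constructs the two rules. Section 4 states the theorems. Examples follow in Section 5 and remarks in Section 6. Proofs are in the Appendix.

## 2. INVARIANT SELECTION OF RANDOM EFFECTS

### 2.1 Model and Designs

Consider the model
$$
y_i=X_i\beta+Z_i\mathbf b_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
with independent $\mathbf b_i\sim N_q(0,D)$ and $\varepsilon_i\sim N_{n_i}(0,\sigma^2I)$. The designs are fixed, and $D\succeq0$ and $\sigma^2>0$ are unknown. The vector $\beta\in\mathbb R^p$ is *$s$-sparse*, meaning that it has at most $s$ nonzero entries, for a given $s$. Let $N=\sum n_i$, let $X$ stack the $X_i$, and let $Z$ be block diagonal with blocks $Z_i$.

**Assumption 1.** For some $m>0$ and $\kappa\ge1$, $\;mI\preceq Z_i^TZ_i\preceq\kappa mI$ for all $i$.

We fix an effect $j$ and decide whether $d_j=D_{jj}$ is zero. Let $Z^{(j)}$ consist of the $n$ columns of $Z$ that belong to this effect. Define
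$$
\delta=\frac{md_j}{\sigma^2},\qquad f=\operatorname{rank}[X,Z^{(j)}]-\operatorname{rank}X,\qquad \nu=N-\operatorname{rank}[X,Z].
$$
Thus $\delta$ is the standardized variance, and $\nu$ counts the pure-error degrees of freedom. Two designs receive special attention.

*Hierarchical design.* Here $X_i\beta=Z_i\Gamma^Tw_i$, where $w_i\in\mathbb R^r$ holds the cluster-level predictors and $\beta$ lists the entries of the $r\times q$ matrix $\Gamma$. The school model of Lin, Pang, and Jiang has this form. If $W$ has rows $w_i^T$, then $f=n-\operatorname{rank}W$ and $\nu=N-nq$.

*Paired design.* Each subject has a baseline and a follow-up measurement, and the follow-up may be shifted:
$$
y_{i1}=b_i+\varepsilon_{i1},\qquad y_{i2}=\beta_i+b_i+\varepsilon_{i2}. \tag{2}
$$
Here $q=1$, $m=2$, $\kappa=1$, and $f=n$. The within-pair correlation is $\rho=\delta/(2+\delta)$.

Outside the hierarchical design we put $r=p$. We assume $1\le s\le r$ and $L=s\log(er/s)\le n$, and we define
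$$
K=\min\{k\in\mathbb N:\ k\ge s,\ k\log(en/k)\ge L\}. \tag{3}
$$
Then $s\le K\le n$, and $K=s$ when $r\le n$.

### 2.2 Invariance and Thresholds

A *rule* is a statistic $\phi(y)\in[0,1]$, the probability of including effect $j$. Write $\pi(\beta,D,\sigma^2)=E\phi$.

The rule is *invariant* if $\pi$ is constant over $s$-sparse $\beta$ for every $(D,\sigma^2)$. It is *null-invariant* if this holds whenever $d_j=0$. Every function of the error contrasts is invariant. This includes the first stage of Lin, Pang, and Jiang with weights computed by REML.

Fix $0<\alpha<1/4$. A rule *resolves* $\delta_0$ if, for all $s$-sparse $\beta$ and all $(D,\sigma^2)$,
$$
\pi\le\alpha\ \text{ when }d_j=0,\qquad \pi\ge1-\alpha\ \text{ when }\delta\ge\delta_0 .
$$
Let
$$
\delta_{\rm REML}\ \ge\ \delta_{\rm inv}\ \ge\ \delta_{\rm null}\ \ge\ \delta_{\rm all}
$$
be the infima of the values resolved by functions of the error contrasts, invariant rules, null-invariant rules, and all rules. An empty infimum is infinite.

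## 3. TWO CONSTRUCTIONS BEYOND REML

Notation introduced in either subsection is local to that subsection and its proof.

### 3.1 An Invariant Rule for the Paired Design

The idea comes from rejection sampling. Each block of subjects supplies an acceptance probability and an estimate of $\rho$. Given acceptance, the estimate is unbiased whatever the shifts. We use a fixed number of accepted blocks, and we reweight to cancel the chance that too few are accepted.

Form $B=\lfloor n/5\rfloor$ blocks of five subjects. Put $B_0=\lfloor B/4\rfloor$, $\epsilon=\alpha/4$, $\lambda=(B/\epsilon)^{1/2}$, and $z=\Phi^{-1}(1-\epsilon)$.

1. Let $y_b',y_b''\in\mathbb R^5$ be the baselines and follow-ups in block $b$. Compute $t_b=y_b'^Ty_b''/|y_b'|^2$ and $v_b=|y_b''-t_by_b'|^2/|y_b'|^2$, and set
$$
a_b=\frac1{1+t_b^2+v_b},\qquad \psi_b=\frac{t_b}{v_b}\log\Big(1+\frac{v_b}{1+t_b^2}\Big).
$$

2. Identify subsets $A\subset\{1,\dots,B\}$ with points of $\{0,1\}^B$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $s$ under the uniform distribution. With $\mathcal F=\{A:|A|<B_0\}$, solve $u=1+\Pi(1_{\mathcal F}u)$ and put $H=(1-1_{\mathcal F})u$.

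3. Define the following polynomial, which is affine in each argument:
$$
h(c_1,\dots,c_{B_0})=\frac12+\frac1\pi\int_0^\infty e^{-\lambda^2x^2/2}\,\operatorname{Im}\Big\{e^{-\mathrm ix\lambda z}\prod_{b}(1+\mathrm ixc_b)\Big\}\frac{dx}x .
$$

4. Let $A_0$ denote the first $B_0$ elements of $A$, and set
$$
\Psi=\sum_{A\notin\mathcal F}H(A)\,h\{(\psi_b/a_b)_{b\in A_0}\}\prod_{b\in A}a_b\prod_{b\notin A}(1-a_b),\qquad
\phi=\frac{(1-\epsilon)\Psi+\epsilon}{1+2\epsilon}. \tag{4}
$$

### 3.2 A Null-Invariant Rule From Tensor Error Contrasts

Let $1/m_i=[(Z_i^TZ_i)^{-1}]_{jj}$, so that $m\le m_i\le\kappa m$. Let $x_i$ be $\sqrt{m_i}$ times the $j$th least squares coefficient of $y_i$ on $Z_i$. The $x_i$ are independent normal variables with variances $\sigma^2+m_id_j$. Their mean vector lies in
$$
U=\{\widetilde W\gamma:\ \gamma\in\mathbb R^r\text{ is }s\text{-sparse}\}
$$
for a known matrix $\widetilde W$. In the hierarchical design, the rows of $\widetilde W$ are $\sqrt{m_i}\,w_i^T$.

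The set $U$ may span $\mathbb R^n$, in which case no linear contrast removes it. Its higher tensor powers span only a small part of the tensor space, and we take contrasts there.

Put $K_\alpha=K+\lceil\log(1/\alpha)\rceil$, $k=16K_\alpha$, $B=50k$, and $\ell=\lfloor n/(2B)\rfloor$. Discard leftover clusters so that $n=2B\ell$, and cut each $\eta\in\mathbb R^n$ into blocks $\eta_1,\dots,\eta_{2B}\in\mathbb R^\ell$. For a set $T$ of blocks, write $\eta_T=\bigotimes_{b\in T}\eta_b$. Let $\Pi_T$ be the orthogonal projection onto
$$
\mathcal W_T=\operatorname{span}\{\eta_T:\ \eta\in U-U\},
$$
with $\Pi_\emptyset=1$.

Suppose $\nu\ge6n$. Take $6n$ orthonormal coordinates of $y$ orthogonal to $[X,Z]$, and arrange them as $\zeta_1,\zeta_2\in\mathbb R^n$ and $\omega\in\mathbb R^{4n}$. These are independent $N(0,\sigma^2)$ variables, independent of $x$. Let $\zeta_3$ be the first $n$ coordinates of $\omega$. For $b\le2B$, let $S_b$ and $S_b'$ be sums of squares of disjoint pairs among the next $8B\le n$ coordinates.

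1. Form four replicates
$$
A,\,V=\frac{x+\zeta_1}2\pm\frac{\zeta_2}{\sqrt2},\qquad Y,\,Y'=\frac{x-\zeta_1}2\pm\frac{\zeta_3}{\sqrt2}.
$$
Let $\hat\mu$ be a point of $U$ nearest to $A$, and subtract it from $V$, $Y$, and $Y'$.

2. Keep the $B$ blocks with the largest $|V_b|$. For these, set $v_b=V_b/|V_b|$ and
$$
t_b=v_b^TY_b,\qquad \xi_b=\operatorname{sgn}t_b,\qquad g_b=(t_b^2+S_b)^{-1/2},
$$
$$
z_b=g_bY_b,\qquad u_b=\xi_bv_b+g_b(Y_b-t_bv_b).
$$
Define $t_b',g_b',z_b'$ in the same way from $Y_b'$ and $S_b'$. Below, $I$ and $J$ are sets of kept blocks.

3. Expand $h(\xi)=1\{\sum_b\xi_b\ge B/2\}$ as $\sum_I\hat h_I\xi_I$, where $\xi_I=\prod_{b\in I}\xi_b$. With $J=J(I)$ the first $k$ elements of $I$, put
$$
\Psi=\sum_{|I|\ge k}\hat h_I\,\xi_{I\setminus J}\,\langle v_J-\Pi_Jv_J,\ u_J\rangle . \tag{5}
$$

4. With $a_J=\Pi_Jv_J$, define
$$
M(z)^2=\sum_{|J|=k}a_J^T\Big\{\bigotimes_{b\in J}(I_\ell+z_bz_b^T)\Big\}a_J,\qquad \chi=1\{M(z')\le e^{-6B}\}.
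$$

5. Average $\Psi\chi$ over all directions of $\omega$, holding $x,\zeta_1,\zeta_2$, and $|\omega|$ fixed. Call the result $\bar\Psi$, and set
$$
\phi=\alpha+\frac{1-\alpha}{1+\alpha/4}\,\bar\Psi. \tag{6}
$$

Several ingredients are known. Splitting normal data by adding and subtracting noise is standard (see Rasines and Young 2023). Multiplying a vanishing polynomial by a cutoff follows Wijsman (1958). Removing the low-degree part of a Boolean function, as both subsections do, comes from the theory of resilient functions (see Dachman-Soled et al. 2015). The work here lies in keeping (4) and (6) inside $[0,1]$ without losing exactness or the rate.

## 4. THEORETICAL RESULTS

Let $D$ have $d_j$ as its only nonzero entry, and write
$$
\Delta=|\pi(0,D,\sigma^2)-\pi(0,0,\sigma^2)|.
$$
A rule that resolves the corresponding $\delta$ must have $\Delta>1/2$.

**Theorem 1.** Under model (1) and Assumption 1, the following hold.

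- **1a** If $s\ge2$, every invariant rule satisfies $\Delta\le\kappa\delta\sqrt f/2$.
- **1b** Every null-invariant rule satisfies, with $k=s$,
$$
\Delta\le\frac{\kappa\delta\sqrt f}2+\Big(\frac{2en\kappa^2\delta^2}k\Big)^{k/4}. \tag{7}
$$
- **1c** In the hierarchical design, for Lebesgue-almost every $W$, every null-invariant rule also satisfies (7) with $k=\lceil K/64\rceil$.

The bounds hold in finite samples, and they remain valid if $\sigma^2$ is known. When $f=0$, part 1a says that an invariant rule does not respond to $d_j$, however large it is.

**Theorem 2.** In the paired design (2), the following hold.

- **2a** $\delta_{\rm REML}=\infty$.
- **2b** There are constants $n_\alpha$ and $C_\alpha$, depending only on $\alpha$, such that for $n\ge\max(n_\alpha,250s)$, (4) is an invariant rule that resolves $C_\alpha n^{-1/2}$. If also $s\ge2$, then $n^{-1/2}\le\delta_{\rm inv}\le C_\alpha n^{-1/2}$.

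Thus the invariance of REML can be kept in full, over sparse fixed effects, by a rule that recovers information absent from the error contrasts. The inclusion probability of (4) is a function of $\rho$ alone.

**Theorem 3.** Under model (1) and Assumption 1, there is a constant $C$, depending only on $\kappa$, with the following property. For every $X$ with $\nu\ge6n$ and $n\ge CK_\alpha$, and every $s$-sparse $\beta$, the statistic (6) satisfies:

- **3a** $0\le\phi\le1$;
- **3b** $\pi=\alpha$ whenever $d_j=0$;
- **3c** $\pi\ge1-\alpha$ whenever $\delta\ge C(K_\alpha/n)^{1/2}$.

Theorem 3 needs no incoherence condition on $X$ and no bound on the size of the fixed effects. The error variance and the other entries of $D$ are unknown. If $\sigma^2$ is known, the pure errors can be simulated and the condition on $\nu$ is unnecessary. If the hypotheses hold at level $\alpha/q$ and every nonzero variance exceeds the corresponding bound in 3c, applying the rule to each effect recovers the whole set with probability at least $1-\alpha$.

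**Theorem 4.** Consider the hierarchical design under Assumption 1, with $\nu\ge6n$ and $n\ge CK$ for a sufficiently large $C=C(\alpha,\kappa)$. For almost every $W$, we have $f=(n-r)_+$ and, with constants depending only on $\alpha$ and $\kappa$:

- **4a** $\delta_{\rm REML}\asymp\delta_{\rm inv}\asymp f^{-1/2}$ if $s\ge2$, both being infinite when $f=0$;
- **4b** $\delta_{\rm null}\asymp(f+n/K)^{-1/2}$;
- **4c** $\delta_{\rm all}\lesssim n^{-1/2}+L/n$.

For $r<n$, the error contrasts therefore attain the best rate among null-invariant rules if and only if $n-r\gtrsim n/s$. Part 4c is included only for comparison, since rates of this form are familiar (see Li, Cai, and Li 2022). It shows that for $r\ge n$, null invariance costs an unbounded factor whenever $K\to\infty$ and $K=o(n)$.

## 5. EXAMPLES

**Example 1.** Take the setting of Theorem 4 with $s\asymp n^{1/4}$. Table 1 gives the thresholds as the number of cluster-level predictors grows.

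Table 1. Orders of the thresholds in Example 1

| $r$ | $\delta_{\rm REML}$ and $\delta_{\rm inv}$ | $\delta_{\rm null}$ | Upper bound for $\delta_{\rm all}$ |
|---|---|---|---|
| $n/2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n-n^{1/2}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ |
| $n^2$ | $\infty$ | $n^{-3/8}$ | $n^{-1/2}$ |
| $\exp(n^{1/4})$ | $\infty$ | $n^{-1/4}(\log n)^{-1/2}$ | $n^{-1/2}$ |

**Example 2.** Let Assumption 1 hold and let $X$ be any matrix of rank $N$. Suppose $p\le n^a$ and $2\le s\le n^{c}$ for fixed $a$ and $c<1$. Then $f=0$ and $K\asymp s$. By Theorem 1, $\delta_{\rm inv}=\infty$ and $\delta_{\rm null}\gtrsim(s/n)^{1/2}$. If $\sigma^2$ is known, Theorem 3 attains the latter bound for large $n$.

## 6. REMARKS

The two-stage procedure of Lin, Pang, and Jiang (2013) rests on a first stage that the fixed effects cannot influence. Under the conditions of Theorem 4a, no rule that keeps this property has a better rate than the error contrasts allow. In the paired design, another invariant rule does far better. If only false inclusions must be unaffected, selection remains possible in hierarchical models after REML has run out of degrees of freedom.

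The results have limits. The lower bounds concern exact invariance, and they do not apply to tests that are conservative or only asymptotically similar. Both constructions use normality and a known bound $s$. Rule (6) requires exhaustive searches, and our constants for it are very large. We have not determined the thresholds for general designs, including $\delta_{\rm null}$ in Example 2 when $\sigma^2$ is unknown.

## APPENDIX: PROOFS

We use the following fact twice. Let $B\ge50k$, and let $F$ be a function on the $B$-dimensional cube that is supported on a set of uniform probability at most $e^{-B/8}$. Each Fourier coefficient of $F$ is at most $e^{-B/8}\|F\|_\infty$ in absolute value. Hence any sum of its Fourier terms of degree at most $k$ is bounded by
$$
(eB/k)^ke^{-B/8}\|F\|_\infty\le e^{-B/50}\|F\|_\infty. \tag{A.1}
$$

### A.1 Proof of Theorem 1

Take $\sigma=1$, and let $F(\mu,\Sigma)=E\phi(y)$ for $y\sim N(\mu,\Sigma)$. This function is analytic in $\mu$. Its derivative in $\Sigma$ along a symmetric matrix $G$ equals $\frac12\operatorname{tr}(G\nabla_\mu^2F)$. The same derivative is the covariance of $\phi$ with a score of variance $\frac12\|\Sigma^{-1/2}G\Sigma^{-1/2}\|_F^2$. Since $\operatorname{var}\phi\le1/4$,
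$$
\big|\tfrac12\operatorname{tr}(G\nabla_\mu^2F)\big|\le\|G\|_F/\sqrt8\qquad\text{for }\Sigma\succeq I. \tag{A.2}
$$

Let $R=d_jZ^{(j)}Z^{(j)T}$, whose operator norm is at most $\kappa\delta$. Let $P$ project onto $\mathcal S=\operatorname{col}Z^{(j)}\cap\operatorname{col}X$. Let $Q$ project onto the orthogonal complement of $\mathcal S$ in $\operatorname{col}Z^{(j)}$, which has dimension $f$. With $R_0=PRP$ we have $R-R_0=QR+PRQ$. The two terms are orthogonal and have rank at most $f$, so
$$
\|R-R_0\|_F\le\kappa\delta\sqrt{2f}. \tag{A.3}
$$

*Part 1a.* For $0\le t\le1$, the function $\beta\mapsto F(X\beta,I+tR)$ is constant on every coordinate plane. Its Hessian at zero therefore vanishes. Hence $\operatorname{tr}(R_0\nabla_\mu^2F)=0$ at $(0,I+tR)$, and
$$
\frac d{dt}F(0,I+tR)=\tfrac12\operatorname{tr}\{(R-R_0)\nabla_\mu^2F\}.
$$
Apply (A.2) and (A.3), and integrate over $t$.

*Part 1b.* Applying (A.2) along the segment from $I+R_0$ to $I+R$ gives
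$$
|F(0,I+R)-F(0,I+R_0)|\le\kappa\delta\sqrt f/2 .
$$
A partial derivative in $\beta$ of order at most $s$ involves at most $s$ coordinates. Null invariance thus implies, for $k=s$, that
$$
\text{all derivatives of }F(\cdot,I)\text{ at }0\text{ along }\mathcal S\text{ of orders }1,\dots,k\text{ vanish.} \tag{A.4}
$$
We derive (7) from (A.4) for any $k\le n$. Put $z=k/(2n\kappa^2\delta^2)$. We may assume $z\ge1$, since otherwise (7) is trivial. The at most $n$ nonzero eigenvalues $\lambda_i$ of $R_0$ satisfy $z\lambda_i^2\le1/2$.

The likelihood ratio of $N(0,I+R_0)$ to $N(0,I)$ depends only on $Py$. In an eigenbasis its Hermite expansion is $\prod_i\sum_l(\lambda_i/2)^l\mathrm{He}_{2l}(y_i)/l!$. The squared norms $c_l$ of its components of degree $2l$ therefore satisfy
$$
\sum_lc_lz^l=\prod_i(1-z\lambda_i^2)^{-1/2}\le\exp(zn\kappa^2\delta^2)=e^{k/2}.
$$
The derivatives in (A.4) are the inner products of $\phi$ with the Hermite polynomials in $Py$ of degrees $1,\dots,k$. By the Cauchy–Schwarz inequality,
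$$
|F(0,I+R_0)-F(0,I)|\le\Big(\sum_{2l>k}c_l\Big)^{1/2}\le(e/z)^{k/4}.
$$
This proves (7).

*Part 1c.* Let $k=\lceil K/64\rceil$. If $K<16s$, then $k\le s$ and (A.4) already holds. Suppose $K\ge16s$. Identify $\operatorname{col}Z^{(j)}$ with $\mathbb R^n$ through the columns of $Z^{(j)}$. On this space, each homogeneous Taylor term of $F(\cdot,I)$ of positive degree vanishes on the cone $\{W\gamma:\gamma\text{ is }s\text{-sparse}\}$.

It suffices to show that, for almost every $W$, no nonzero form of degree at most $k$ vanishes on this cone. This asserts the injectivity of finitely many linear maps whose entries are polynomials in $W$. One example of such a $W$ is therefore enough.

Put $a=\lfloor K/(16s)\rfloor\ge K/(32s)$. Split the $n$ coordinates into $\lceil s/2\rceil$ groups of size at most $4n/s$. The forms of degree $a$ on one group make up a space of dimension at most $\{5en/(sa)\}^a$. Choose at most that many vectors supported on the group so that no nonzero such form vanishes at all of them. The same then holds in every degree $a'\le a$, as one sees by multiplying by a power of a coordinate. By duality, every partial derivative of order $a'$ within the group is a linear combination of the operators $\partial_w^{a'}$ along the chosen vectors $w$.

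In total we have chosen at most $s\{5en/(sa)\}^a$ vectors. This number is at most $r$, because
$$
sa\log\frac{5en}{sa}\le\frac K{16}\log\frac{80en}K\le(K-1-s)\log\frac{en}K\le s\log\frac rs .
$$
The last step uses the minimality of $K$ in (3). Take these vectors as columns of $W$, and fill the other columns with zeros.

Now $k\le a(\lfloor s/2\rfloor+1)$. A partial derivative of order at most $k$ thus factors into fewer than $k/a+\lceil s/2\rceil\le s+1$ derivatives, each of order at most $a$ within one group. It is consequently a combination of derivatives along at most $s$ columns of $W$. For a form that vanishes on the cone, all of these are zero at the origin. Hence the form is zero. ∎

### A.2 Proof of Theorem 2

The error contrasts are generated by the baselines, which are independent $N(0,d_1+\sigma^2)$ variables. Their law is the same at $(d_1,\sigma^2)$ and at $(0,d_1+\sigma^2)$. This proves 2a.

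**Lemma 1.** For every $\beta$, we have $E\psi_b=\rho\,Ea_b$ and $\psi_b^2\le a_b\le1$. If block $b$ has no shifted subject, then $Ea_b=1/2$.

*Proof.* Drop the index $b$. The vector $y''-\rho y'$ is independent of $y'$. Hence $y'/|y'|$ is uniform on the sphere and independent of $w=(y''-\rho y')/|y'|$. Put $c=w^Ty'/|y'|$, so that $t=c+\rho$ and $v=|w|^2-c^2$. In dimension five, the density of $c$ given $w$ is proportional to $v$ on $[-|w|,|w|]$. Let
$$
Q(t,v)=v-(1+t^2)\log\Big(1+\frac v{1+t^2}\Big).
$$
Then $\partial_vQ=va$ and $\partial_tQ=2v(ta-\psi)$. Therefore
$$
\frac d{dc}\,Q(c+\rho,\,|w|^2-c^2)=2v(\rho a-\psi).
$$
Since $Q$ vanishes at $c=\pm|w|$, integration gives $E(\rho a-\psi\mid w)=0$.

The inequality $\log(1+x)\le x(1+x)^{-1/2}$ gives $\psi^2\le at^2/(1+t^2)\le a$. Finally, $a=|y'|^2/(|y'|^2+|y''|^2)$, and $y'$ and $y''$ are exchangeable when there is no shift. ∎

*The weight $H$.* Hoeffding's inequality shows that $\mathcal F$ has uniform probability at most $e^{-B/8}$. Also $B\ge50s$. By (A.1), the map $u\mapsto\Pi(1_{\mathcal F}u)$ has norm at most $e^{-B/50}\le\epsilon$ in the supremum norm once $n\ge n_\alpha$. So $u$ exists, has degree at most $s$, and satisfies $|u-1|\le\epsilon/(1-\epsilon)$. It follows that
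$$
0\le H\le(1-\epsilon)^{-1},\qquad \Pi H=u-\Pi(1_{\mathcal F}u)=1 .
$$

*Invariance.* The blocks are independent and $h$ is affine in each argument. By Lemma 1,
$$
E\Psi=h(\rho,\dots,\rho)\sum_AH(A)\prod_{b\in A}Ea_b\prod_{b\notin A}(1-Ea_b).
$$
All but at most $s$ of the $Ea_b$ equal $1/2$. The product distribution in this sum thus has a density of degree at most $s$ with respect to the uniform distribution. Since $\Pi H=1$, the sum equals one. Hence $E\Psi=h(\rho,\dots,\rho)$ for every $s$-sparse $\beta$.

*Range.* Replacing each $1+\mathrm ixc_b$ by $e^{\mathrm ixc_b}$ in the definition of $h$ gives $\Phi(\sum_b c_b/\lambda-z)$. Because $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$,
$$
\Big|h(c)-\Phi\Big(\sum_bc_b/\lambda-z\Big)\Big|\le\frac1\pi\int_0^\infty e^{-\lambda^2x^2/2}\Big\{\prod_b\Big(1+\frac{x^2c_b^2}2\Big)-1\Big\}\frac{dx}x. \tag{A.5}
$$
Take $c_b=\psi_b/a_b$, and enlarge the product from $A_0$ to $A$. Average over $A$ with the probabilities $\prod_{b\in A}a_b\prod_{b\notin A}(1-a_b)$. By Lemma 1, the term in braces has average
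$$
\prod_{b=1}^B\Big(1+\frac{x^2\psi_b^2}{2a_b}\Big)-1\le e^{Bx^2/2}-1 .
$$
By Frullani's formula, the resulting bound is $(2\pi)^{-1}\log\{1/(1-\epsilon)\}\le\epsilon$. Thus $-\epsilon\le(1-\epsilon)\Psi\le1+\epsilon$, and so $0\le\phi\le1$.

*Errors.* At $\rho=0$ we have $E\Psi=\Phi(-z)=\epsilon$, so $E\phi\le2\epsilon\le\alpha$. With all $c_b=\rho$, the right side of (A.5) is again at most $\epsilon$. If $\rho\ge2z\lambda/B_0$, it follows that $E\Psi\ge1-2\epsilon$ and $E\phi\ge1-4\epsilon=1-\alpha$. For $n\ge n_\alpha$, this condition on $\rho$ holds whenever $\delta\ge C_\alpha n^{-1/2}$. The lower bound in 2b is Theorem 1a. ∎

### A.3 Proof of Theorem 3

Below, $C$ denotes constants depending only on $\kappa$. By enlarging the constant in the theorem, we may take $\ell$ as large as needed. In particular,
$$
s\le k,\qquad e^{-k}\le\alpha/16,\qquad L\le K_\alpha\log(en/K_\alpha)\le(k/8)\log\ell. \tag{A.6}
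$$
Let $\mu=Ex/2\in U$ and $\eta=\mu-\hat\mu\in U-U$.

**Lemma 2.** For scalars $c_b\ge0$, $\;M\{(c_bz_b)\}\le M(z)\prod_b\max(1,c_b)$. Unless all $a_J$ vanish, $\log M$ is Lipschitz with constant $\sqrt B/2$.

*Proof.* The first claim follows from $I+c^2zz^T\preceq\max(1,c^2)(I+zz^T)$. As a function of one $z_b$, $M^2=c_0+z_b^TQz_b$ with $Q\succeq0$ and $\operatorname{tr}Q\le c_0$. Hence $|Qz_b|^2\le c_0\,z_b^TQz_b\le M^4/4$. This gives $|\nabla_{z_b}\log M|\le1/2$ for each of the $B$ blocks. ∎

**Part 3a.** Since $v_b^Tu_b=\xi_b$, we can write (5) as
$$
\Psi=h(\xi)-\sum_{|I|<k}\hat h_I\xi_I-\mathcal E,\qquad \mathcal E=\sum_{|I|\ge k}\hat h_I\,\xi_{I\setminus J}\langle a_J,u_J\rangle .
$$
By Hoeffding's inequality and (A.1), the middle sum is at most $e^{-k}$ in absolute value.

Next, $u_b=z_b+(\xi_b-g_bt_b)v_b$ with $|\xi_b-g_bt_b|\le1$. Hence $u_bu_b^T\preceq2(I+z_bz_b^T)$ and $|\langle a_J,u_J\rangle|\le2^{k/2}M(z)$. Also $\sum_I|\hat h_I|\le2^{B/2}$. If all $a_J$ vanish, then $\mathcal E=0$. Otherwise,
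$$
|\mathcal E|\chi\le2^Be^{-6B}\,M(z)/M(z'). \tag{A.7}
$$

We bound the average of this ratio over the directions of $\omega$. The quantities $v_b$, $a_J$, and $\bar Y=(Y+Y')/2$ are held fixed. The ratio is unchanged when $\bar Y$ and $\omega$ are rescaled together, so we may assume $|\omega|^2=4n$.

The ratio depends only on the first $2n$ coordinates of $\omega$. Let $\gamma_n$ be the gamma density with shape $n$. By Bayes' formula, the density of these coordinates relative to the standard normal is at most $\max\gamma_n/\gamma_{2n}(2n)$. By Stirling's formula this is at most 3 (cf. Diaconis and Freedman 1987). At the cost of a factor 3, we may thus treat these coordinates as independent $N(0,1)$ variables.

Put $\bar g_b=(1+|v_b^T\bar Y_b|)^{-1}$ and $w_b=v_b^T\zeta_{3,b}/\sqrt2$. Since $t_b$ and $t_b'$ equal $v_b^T\bar Y_b\pm w_b$,
$$
g_b/\bar g_b\le1+(1+|w_b|)S_b^{-1/2},\qquad \bar g_b/g_b'\le1+|w_b|+(S_b')^{1/2}.
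$$
Both $S_b^{-1/2}$ and $(S_b')^{1/2}$ have mean $(\pi/2)^{1/2}$. Lemma 2 therefore gives
$$
E\Big\{\frac{M(z)}{M(z')}\,\Big|\,\zeta_3\Big\}\le e^{\Lambda}\prod_b6(1+|w_b|)^2,\qquad \Lambda=\log\frac{M\{(\bar g_bY_b)\}}{M\{(\bar g_bY_b')\}} .
$$

As a function of $\zeta_3$, $\Lambda$ is odd. By Lemma 2 it is Lipschitz with constant $(B/2)^{1/2}$. A centered $c$-Lipschitz function of a standard normal vector has moment generating function at most $e^{t^2c^2/2}$ (Boucheron, Lugosi, and Massart 2013, Theorem 5.5). Hence $Ee^{2\Lambda}\le e^B$.

The $w_b$ are independent, and $E(1+|w_b|)^4<10$. By the Cauchy–Schwarz inequality, the expected ratio is at most $(6\sqrt{10e})^B\le32^B$. The average of (A.7) is then at most $3\cdot64^Be^{-6B}\le e^{-k}$. Writing $\overline{h\chi}\in[0,1]$ for the average of $h(\xi)\chi$, we obtain
$$
|\bar\Psi-\overline{h\chi}|\le2e^{-k}\le\alpha/4. \tag{A.8}
$$
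This proves 3a. It also shows that $\Psi\chi$ is integrable.

**Part 3b.** Take $\sigma=1$ and $d_j=0$. Before centering, the four replicates are independent $N(\mu,I)$ vectors. Condition on $A$ and $V$. Then the $Y_b\sim N(\eta_b,I)$ and $S_b\sim\chi^2_2$ are mutually independent, and they are independent of the indicator $\chi$. The function
$$
G(t)=E(t^2+S_b)^{-1/2}=e^{t^2/2}\int_{|t|}^\infty e^{-w^2/2}\,dw
$$
is bounded and Lipschitz, and $tG(t)-G'(t)=\operatorname{sgn}t$ for $t\neq0$. Gaussian integration by parts (Stein 1981) gives $E\xi_b=(v_b^T\eta_b)Eg_b$.

The vector $Y_b-t_bv_b$ is independent of $g_b$ and has mean $\eta_b-(v_b^T\eta_b)v_b$. Consequently
$$
Eu_b=(Eg_b)\,\eta_b .
$$
Thus $Eu_J$ is a multiple of $\eta_J\in\mathcal W_J$, which is orthogonal to $v_J-\Pi_Jv_J$. Since $u_J$ is independent of $\xi_{I\setminus J}\chi$, every term of $\Psi\chi$ has conditional mean zero. Hence $E\bar\Psi=0$ and $E\phi=\alpha$.

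**Part 3c.** It suffices to prove
$$
P\{h(\xi)=1,\ \chi=1\}\ge1-\alpha/2. \tag{A.9}
$$
Indeed, (A.8) then gives $E\bar\Psi\ge1-3\alpha/4$, and so $E\phi\ge\alpha+(1-\alpha)^2\ge1-\alpha$.

Take $\sigma=1$ and $\tau^2=1+\delta/4$. Let a superscript 0 denote an original replicate minus $\mu$, so that $V=V^0+\eta$, and similarly for $Y$ and $Y'$. These centered replicates are independent across clusters. Their coordinates have variances in $[\tau^2,\kappa\tau^2]$, and $\operatorname{cov}(V_i^0,Y_i^0)\ge\delta/4$. Since $\delta/\tau^2\ge\min(\delta/2,2)$, we may take $\delta\sqrt\ell/\tau^2$ as large as needed.

We claim that each of the following events has probability at least $1-e^{-k}$.

(i) $\sum_b\{|\eta_b|^2+|\eta_b^T(V_b^0+Y_b^0)|\}\le C\tau^2k\log\ell$.

(ii) All but at most $B/8$ of the $2B$ blocks satisfy $|V_b^0|^2\ge\ell\tau^2/2$ and $V_b^{0T}Y_b^0>\tau^2\sqrt\ell$.

(iii) For every $T$ with $|T|\le k$, both $|\Pi_TV_T^0|$ and $|\Pi_TY_T'^0|$ are at most $C^ke^L\tau^{|T|}$.

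(iv) $\prod_{b=1}^{2B}\{1+|Y_b'-V_b|/(\ell S_b')^{1/2}\}\le C^k$.

For (i), note that $U-U$ is a union of at most $e^{2L}$ subspaces of dimension at most $2s$. Reversing the signs of blocks yields at most $e^{2L}4^B$ subspaces. By the chi-squared tail bound and a union bound, the projections of $A^0$ and $V^0+Y^0$ onto all of them have squared length at most $C\tau^2(L+k)$, with the stated probability. The choice of $\hat\mu$ gives $|\eta|^2\le2|\eta^TA^0|$. Together with (A.6), these facts give (i).

For (ii), the two statistics have means at least $\ell\tau^2$ and $\ell\delta/4$, and variances at most $2\ell\kappa^2\tau^4$. By Chebyshev's inequality, each block fails with probability at most $e^{-20}$. The blocks are independent, so (ii) fails with probability at most $4^Be^{-20B/8}\le e^{-k}$.

For (iii), on each subspace of $U-U$ the tensor $\eta_T$ is a form of degree $|T|$ in at most $2s$ parameters. Hence $\dim\mathcal W_T\le e^{2L}2^{k+2s}$, and
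$$
E|\Pi_TV_T^0|^2\le(\kappa\tau^2)^{|T|}\dim\mathcal W_T .
$$
The same bound holds for $Y'^0$. Apply Markov's inequality and sum over the at most $4^B$ sets $T$.

For (iv), $Y'-V\sim N(0,2I)$ is independent of the $S_b'$. The factors are thus independent with bounded means, and Markov's inequality applies.

The four events hold together with probability at least $1-\alpha/2$. We work on their intersection.

*The signs.* By (i), at most $Ck\ell^{-1/2}\log\ell\le B/8$ blocks have a summand greater than $\tau^2\sqrt\ell$. With (ii), this shows that all but at most $B/4$ blocks satisfy $V_b^TY_b>0$ and $|V_b|\ge\tau\sqrt\ell/2$. At most $B/4$ of the kept signs are negative, so $h(\xi)=1$. Moreover, every kept block has $|V_b|\ge\tau\sqrt\ell/2$.

*The cutoff.* For $T'\subset T$ we have
$$
\mathcal W_T\subset\mathcal W_{T'}\otimes(\mathbb R^\ell)^{\otimes(T\setminus T')}. \tag{A.10}
$$
Therefore $|\Pi_T(V_{T'}^0\otimes\eta_{T\setminus T'})|\le|\Pi_{T'}V_{T'}^0|\prod_{b\in T\setminus T'}|\eta_b|$. Expand $V_T=\bigotimes_{b\in T}(V_b^0+\eta_b)$. By (iii), (i), and the inequality of arithmetic and geometric means, for $|T|\le k$,
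$$
|\Pi_TV_T|\le C^ke^L\prod_{b\in T}(\tau+|\eta_b|)\le\tau^{|T|}\Theta,\qquad \Theta=e^L(C\log\ell)^{k/2}.
$$
The same bound holds for $|\Pi_TY_T'|$. In particular, $|a_J|\le\Theta(2/\sqrt\ell)^k$.

For a kept block, $\tau\sqrt\ell/2\le v_b^TV_b\le|t_b'|+|Y_b'-V_b|$. Hence
$$
\tau g_b'\le2\{1+|Y_b'-V_b|/(\ell S_b')^{1/2}\}.
$$
By (iv), it follows that $|\Pi_Tz_T'|\le C^k\Theta$ for every set $T$ of at most $k$ kept blocks. Expanding the tensor product in $M$ and using (A.10) again,
$$
M(z')^2\le\sum_{|J|=k}\ \sum_{T\subset J}|a_J|^2\,|\Pi_Tz_T'|^2 .
$$
There are at most $3^B$ terms. By (A.6), for large $\ell$,
$$
M(z')\le C^k\Theta^2\ell^{-k/2}\le(C\ell^{-1/4}\log\ell)^k\le e^{-300k}=e^{-6B}.
$$
Thus $\chi=1$, and (A.9) follows. ∎

### A.4 Proof of Theorem 4

Almost every $W$ has full rank, so $f=(n-r)_+$.

*Lower bounds.* A rule that resolves $\delta$ has $\Delta>1/2$. For an invariant rule with $s\ge2$, Theorem 1a gives $\kappa\delta\sqrt f>1$. For a null-invariant rule, Theorem 1c gives either $\kappa\delta\sqrt f>1/2$ or $2en\kappa^2\delta^2>4^{-4}K/64$. These are the lower bounds in 4a and 4b.

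*Upper bounds.* Suppose $f\ge1$. Let $F$ be the residual mean square of $x$ on $\widetilde W$, divided by $|\zeta_1|^2/n$. This is a function of the error contrasts. It has the $F_{f,n}$ distribution when $d_j=0$, and in general it is stochastically at least $(1+\delta)F_{f,n}$. The upper and lower $\alpha$-quantiles of $F_{f,n}$ have ratio at most $1+C_\alpha f^{-1/2}$, uniformly in $1\le f\le n$. This completes 4a. The better of this rule and (6) completes 4b.

For 4c, compare $\operatorname{dist}(x,U)^2/|\zeta_1|^2$ with the upper $\alpha$-quantile of $F_{n,n}$. The level is at most $\alpha$, because $\operatorname{dist}(x,U)\le|x-Ex|$. In general, $\operatorname{dist}(x,U)^2$ is at least $|x-Ex|^2$ minus the largest squared projection of $x-Ex$ onto the subspaces that form $U-U$. The union bound used for (i) shows that, with probability at least $1-\alpha/2$,
$$
\operatorname{dist}(x,U)^2\ge\sigma^2(1+\delta)(n-C\sqrt n-CL),
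$$
where now $C=C(\alpha,\kappa)$. The ratio $L/n\le(K/n)\log(en/K)$ is small by assumption. The test therefore resolves a constant multiple of $n^{-1/2}+L/n$. ∎

## References

- Andrews DWK. Similar-on-the-Boundary Tests for Moment Inequalities Exist, but Have Poor Power. Cowles Foundation Discussion Paper 1815R; 2012.
- Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford: Oxford University Press; 2013.
- Chen F, Li Z, Shi L, Zhu L. Inference for Mixed Models of ANOVA Type With High-Dimensional Data. *Journal of Multivariate Analysis*. 2015; 133:382–401.
- Chu L, Bai Y. Graph-Theoretic Inference for Random Effects in High-Dimensional Studies. 2025; arXiv:2506.07946.
- Crainiceanu CM, Ruppert D. Likelihood Ratio Tests in Linear Mixed Models With One Variance Component. *Journal of the Royal Statistical Society, Series B*. 2004; 66:165–185.
- Dachman-Soled D, Feldman V, Tan LY, Wan A, Wimmer K. Approximate Resilience, Monotonicity, and the Complexity of Agnostic Learning. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*; 2015.
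- Diaconis P, Freedman D. A Dozen de Finetti-Style Results in Search of a Theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. 1987; 23:397–423.
- Fan Y, Li R. Variable Selection in Linear Mixed Effects Models. *The Annals of Statistics*. 2012; 40:2043–2068.
- Law M, Ritov Y. Inference and Estimation for Random Effects in High-Dimensional Linear Mixed Models. *Journal of the American Statistical Association*. 2023; 118:1682–1691.
- Lehmann EL, Romano JP. *Testing Statistical Hypotheses*. 3rd ed. New York: Springer; 2005.
- Li S, Cai TT, Li H. Inference for High-Dimensional Linear Mixed-Effects Models: A Quasi-Likelihood Approach. *Journal of the American Statistical Association*. 2022; 117:1835–1846.
- Lin B, Pang Z, Jiang J. Fixed and Random Effects Selection by REML and Pathwise Coordinate Optimization. *Journal of Computational and Graphical Statistics*. 2013; 22:341–355.
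- Linnik YV. *Statistical Problems With Nuisance Parameters*. Providence, RI: American Mathematical Society; 1968.
- Patterson HD, Thompson R. Recovery of Inter-Block Information When Block Sizes Are Unequal. *Biometrika*. 1971; 58:545–554.
- Rasines DG, Young GA. Splitting Strategies for Post-Selection Inference. *Biometrika*. 2023; 110:597–614.
- Seely JF, El-Bassiouni Y. Applying Wald's Variance Component Test. *The Annals of Statistics*. 1983; 11:197–201.
- Stein CM. Estimation of the Mean of a Multivariate Normal Distribution. *The Annals of Statistics*. 1981; 9:1135–1151.
- Wijsman RA. Incomplete Sufficient Statistics and Similar Tests. *The Annals of Mathematical Statistics*. 1958; 29:1028–1045.
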